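# Near-Optimal Label Complexity for Every Learnable Normal-Data Model via Adversarial Envelopes of Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are often trained on a large contaminated dataset together with a few labeled normal and anomalous samples. We ask how many labels are needed to learn the normal-data distribution to Hellinger accuracy $\varepsilon$, when a fraction $\pi$ of the contaminated data is normal and the rest comes from an arbitrary distribution. For every model class that is learnable from clean data, and given enough contaminated data, the answer is a local entropy of those families of models whose pointwise maximum has small total mass. Our upper and lower bounds agree up to a factor $O(\log(e/\pi\varepsilon))$ and constant rescalings of $\varepsilon$ and of the contamination odds. The upper bound uses an explicit finite number of contaminated samples. It rests on an adversarial procedure that learns an envelope of the normal density without estimating the anomalies. For Gaussians in $\mathbb R^d$ with unknown mean and covariance, fixed $\pi$ and small $\varepsilon$, we show that the optimal number of labels is $\Theta(\min\{d/\varepsilon^4,d^2/\varepsilon^2\})$, against $\Theta(d^2/\varepsilon^2)$ without contaminated data. The saving sets in at $d^2e^{\Theta(1/\varepsilon^2)}$ contaminated samples. The results are statistical, and the learner is not computationally efficient.

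## 1. Introduction

A standard route to anomaly detection is to learn the distribution of normal data and flag what it fails to explain. Large training sets, however, usually contain anomalies, and only a few samples can be checked by an expert. Lv et al. (2024) formalize this situation with three datasets: a large contaminated one, a small normal one, and a small anomalous one that may miss some anomaly types. They design an adversarial objective whose minimizer is the normal-data distribution, provided that normal and anomalous data have disjoint supports and all anomaly types are observed.

These guarantees concern a population objective, in which the normal-data distribution already appears exactly. They therefore leave open how small the labeled datasets can be. Labels are the scarce resource, and a contaminated dataset is useful to the extent that it saves them. Charikar et al. (2017) asked the same question for learning from untrusted data in general. The strongest answer we know for learning a distribution to high accuracy is due to Chen et al. (2025), who treat Gaussians with identity covariance.

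In this paper, we answer the question for every class that can be learned from clean data, with no assumption on the anomaly distribution. Several models can be the normal component of the same contaminated distribution exactly when their pointwise maximum has mass at most $1/\pi$. We call the local entropy of such families the *masking index*. Given enough contaminated data, it determines the number of labels up to a logarithmic factor and constant rescalings of its arguments. The main obstacle is that the contaminated distribution cannot be estimated, since its anomalous part is arbitrary. We overcome this by learning only an *envelope*, a function of mass at most one that nearly dominates the scaled normal density.

We then evaluate the index for Gaussians with unknown mean and covariance, using a one-sided minoration inequality for quadratic forms. For fixed $\pi$ and fixed small $\varepsilon$, contaminated data reduce the optimal number of labels from order $d^2$ to order $d$. The same holds for mixtures of a fixed number of Gaussians, without any separation assumption. For a single Gaussian we also obtain the sharp dependence on $\varepsilon$, and we determine the necessary amount of contaminated data up to the constant in an exponent.

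## 2. Related Work

Labeled anomalies are used by Deep SAD (Ruff et al., 2020) and by several adversarial methods (Tian et al., 2022; 2023; Lv et al., 2024). Blanchard et al. (2010) study novelty detection from normal and unlabeled samples, and Katz-Samuels et al. (2019) study the recovery of components from several mixtures. Charikar et al. (2017) introduced semi-verified learning and related it to list decoding. Chaudhuri et al. (2025) raise the problem of its optimal rates.

The closest work is that of Chen et al. (2025). For $\mathcal N(m,I)$ and $\pi\le1/2$, they show that a list of size $k=\exp(\Theta(\log^2(1/\pi)/\varepsilon^2))$ is necessary and sufficient. Hence $O(\log k/\varepsilon^2)$ labels suffice. Their algorithm uses $d^{O(\log k)}+\exp(k)$ contaminated samples, allows adaptive outliers, and runs in polynomial time for fixed $\pi,\varepsilon$. We take from them, and from Diakonikolas et al. (2018), the idea of limiting the number of consistent models through the mass of their maximum. We also follow them in seeking a Sudakov-type inequality. For unknown covariance, Ivkov & Kothari (2022) give short lists whose total variation error is bounded away from one but is not small.

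Our selection step and general lower bound use classical tools (Le Cam, 1973; Yang & Barron, 1999; Birgé, 2006). Running a clean learner on all subsets of a contaminated sample appears in Ben-David et al. (2023). Our envelope procedure combines the multiplicative update of Cesa-Bianchi et al. (2007) with a market-clearing step. Appel & Kosoy (2025) use the latter idea for online estimation with convex sets of distributions. Our minoration combines the soft maximum (Chatterjee, 2005) with small-ball estimates of the kind used for decoupled Gaussian chaos (Talagrand, 2021).

## 3. Method

### 3.1. Problem Formulation

Following Lv et al. (2024), let
$$p_{\rm data}=\pi p^++(1-\pi)p^-,\qquad p^-=\alpha p_c^-+(1-\alpha)p_u^- .$$
Here $p^+$ is the normal-data distribution, $p_c^-$ and $p_u^-$ describe the observed and unseen anomaly types, $0<\pi<1$, and $0\le\alpha\le1$. The learner receives three independent i.i.d. datasets: $\mathcal X$ with $N$ samples from $p_{\rm data}$, $\mathcal X^+$ with $M$ samples from $p^+$, and $\mathcal X^-$ with $K$ samples from $p_c^-$. We write $\omega=(1-\pi)/\pi$ for the contamination odds. Our learner needs only a lower bound $\pi$ on the normal fraction, since any excess can be absorbed into $p^-$.

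Distributions are written as densities with respect to a measure dominating the finitely many under discussion. We put $p(D)=\int Dp$ and $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$. For a class $\mathcal P$, let $\mathcal P^\rho=\{p:\inf_{p'\in\mathcal P}h(p,p')\le\rho\}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

A learner has *accuracy $\varepsilon\in(0,1]$ on $\mathcal P$* if its output satisfies $h(\hat p,p^+)\le\varepsilon$ with probability at least $0.9$, for every $p^+\in\mathcal P$ and all $p_c^-,p_u^-$. Let $n(\rho)$ be the least $M\ge1$ for which accuracy $\rho$ is possible with $N=K=0$. The class is *learnable* if $n(\rho)<\infty$ for all $\rho>0$.

**Definition 3.1.** The *masking index* $\mathsf L(\mathcal P,\omega,\varepsilon)$ is the supremum of $(\log k)/r^2$ over all $r\ge\varepsilon$ and all families $p_1,\dots,p_k\in\mathcal P$ such that
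$$\int\max_ip_i\le1+\omega,\qquad r\le h(p_i,p_j)\le4r\quad(i\ne j).$$

Without the first condition, this is the local entropy that appears in the classical upper bound for clean data. The first condition says that a single density dominates every $\pi p_i$. Anomalies can then make all members of the family produce the same $p_{\rm data}$.

### 3.2. Learning an Envelope from the Contaminated Dataset

Suppose that we have candidates $p_1,\dots,p_k$, one of which is close to $p^+$. For a function $\nu\ge0$, define the discriminator and the deficit of candidate $i$ by
$$D_i=\Big(1-\sqrt{\nu/(\pi p_i)}\Big)_+,\qquad \Delta_i(\nu)=\int\big(\sqrt{\pi p_i}-\sqrt\nu\big)_+^2,$$
with $D_i=0$ where $p_i=0$. Thus $D_i$ marks the points at which $\nu$ fails to dominate $\pi p_i$. Start with weights $w_i=1/k$, and do the following for each contaminated sample $x_t$.

1. For $\lambda\in[0,1]$, let $\nu^\lambda(x)$ be the least value of $\nu(x)\ge0$ for which $\sum_iw_iD_i(x)\le\lambda\sum_iw_i$.
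2. Set $\nu_t=\nu^\lambda$ for the least $\lambda$ with $\int\nu^\lambda\le1$.
3. Using the discriminators of $\nu_t$, multiply each $w_i$ by $1+\frac1{12}\big(D_i(x_t)-\nu_t(D_i)\big)$.

The output is the envelope $\bar\nu=\frac1N\sum_t\nu_t$.

**Theorem 3.2.** *The envelope has mass at most one. For every $p^-$ and every candidate with $h(p_i,p^+)\le\rho$,*
$$\mathbb E\,\Delta_i(\bar\nu)\le28\pi\rho^2+\frac{48\log k}{N}.$$

One can think of each discriminator as betting that the next sample will fall where the envelope is too low. Steps 1 and 2 ensure that the total weight never increases. A correct candidate with a large deficit wins on average, and anomalies can only add to its payoff. Since its weight can grow by a factor of at most $k$, its deficit must be small in most rounds. The proof is in Appendix A.

### 3.3. Using the Labels under the Envelope

The full learner has three stages. It obtains candidates by running a clean learner on subsets of $\mathcal X$. It then learns an envelope and discards the candidates with a large deficit. Finally, it uses $\mathcal X^+$ to choose among the survivors.

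**Theorem 3.3.** *Let $\mathcal P$ be any class and let $0<\rho\le\min\{\varepsilon,1-\pi\}/1500$. Accuracy $\varepsilon$ on $\mathcal P$ is achievable with $K=0$ whenever*
$$N\ge\frac{C\,n(\rho)\log(2/\pi)}{\pi\rho^2},\qquad M\ge C\,\mathsf L\big(\mathcal P^{150\rho},\,2\omega,\,\varepsilon/10\big).$$
*If $\mathcal P$ is covered by $k$ Hellinger balls of radius $\rho$, the condition on $N$ may be replaced by $N\ge C\log(2k)/(\pi\rho^2)$.*

The cost of learning the whole class is thus paid by the contaminated dataset. The labels pay only for the models that fit under one envelope. The guarantee does not depend on which anomaly types have been observed. The proof is in Appendix B.

### 3.4. Lower Bounds under Complete and Incomplete Anomaly Types

The next result applies to every learner, including those that use $\mathcal X^-$.

**Theorem 3.4.** *Suppose a learner has accuracy $\varepsilon$ on a class $\mathcal P$. Then, for every $N$ and even if $p_{\rm data}$ is known,*
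$$M\log\frac e{\pi\varepsilon}+\frac{\pi K}{(1-\pi)^2}\ \ge\ c\,\mathsf L(\mathcal P,\omega/2,3\varepsilon).$$
*If the learner sees only the samples and $\pi N+M\le c/\rho^2$ for some $0<\rho\le\varepsilon$, the index on the right may be replaced by $\mathsf L(\mathcal P^\rho,\omega/2,7\varepsilon)$. If $\alpha\le1/2$, both statements hold with the term in $K$ deleted.*

In particular, when the unseen types carry at least half of the anomalous mass, no number of labeled anomalies removes the need for labeled normal samples in the worst case. The anomalies in the proof overlap the normal data, so this bound is not claimed under a disjoint-support assumption. The proof is in Appendix C.

### 3.5. Matching the Two Bounds

The two theorems give our main characterization.

**Corollary 3.5.** *(a) Let $\mathcal P$ be learnable. Let $M_\infty$ be the least $M$ for which accuracy $\varepsilon$ is achievable with $K=0$ and some finite $N$. Then*
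$$\frac{c\,\mathsf L(\mathcal P,\omega/2,3\varepsilon)}{\log(e/\pi\varepsilon)}\ \le\ M_\infty\ \le\ C\,\mathsf L(\mathcal P,3\omega,\varepsilon/20).$$
*If the index $L$ on the right is finite, the upper bound is attained with the $N$ of Theorem 3.3 at $\rho=c\min\{\varepsilon,(1-\pi)e^{-25L}\}$.*

*(b) Let a class $\mathcal G$ be covered by $k$ Hellinger balls of radius $\rho\le\min\{\varepsilon,1-\pi\}/3000$, and suppose only that $p^+\in\mathcal G^\rho$. Then $N=O(\log(2k)/(\pi\rho^2))$ and $M=O(\mathsf L(\mathcal G^{301\rho},2\omega,\varepsilon/10))$ suffice for accuracy $\varepsilon$. With $K=0$, accuracy $\varepsilon$ requires $M\ge c\,\mathsf L(\mathcal G^\rho,\omega/2,3\varepsilon)/\log(e/\pi\varepsilon)$ for every $N$.*

Part (b) covers misspecified generators. Up to the stated factors and rescalings, $O(\log(2k)/(\pi\rho^2))$ contaminated samples are then as useful as infinitely many. For a general well-specified class, the ranges of $N$ in Theorems 3.3 and 3.4 differ by a factor of order $n(\rho)\log(2/\pi)$, and we do not close this gap. The proof is in Appendix D.

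## 4. Application to Gaussian Models

Gaussians with unknown covariance underlie detectors based on the Mahalanobis distance. For this class the label bounds can be made to match up to constants.

**Theorem 4.1.** *Fix $\pi\in(0,1)$, and let $\mathcal P$ be the class of all nondegenerate Gaussians on $\mathbb R^d$, $d\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $\pi$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

1. *Accuracy $\varepsilon$ is achievable with $K=0$, $N\le d^2e^{C/\varepsilon^2}$ and $M\le C\min\{d/\varepsilon^4,\,d^2/\varepsilon^2\}$.*
2. *For every $N$, accuracy $\varepsilon$ requires $M+K\ge c\min\{d/\varepsilon^4,\,d^2/\varepsilon^2\}$.*
3. *If $N\le d^2e^{c/\varepsilon^2}$, accuracy $\varepsilon$ requires $M+K\ge cd^2/\varepsilon^2$.*

*If $\alpha\le1/2$, parts 2 and 3 hold with $M$ in place of $M+K$, for every $K$.*

No bound on the mean or on the condition number is needed. To see where $d/\varepsilon^4$ comes from, shrink the variance by about $\varepsilon/\sqrt q$ on a subspace of dimension $q$. The distribution moves by about $\varepsilon$, while its density rises by a factor of at most $e^{O(\varepsilon\sqrt q)}$. Anomalies can therefore mask every such subspace for $q$ up to order $1/\varepsilon^2$. This leaves about $d/\varepsilon^2$ parameters, each costing $1/\varepsilon^2$ labels. The harder direction is that essentially only such low-rank changes can be masked. Appendix E proves both directions.

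Normal data often consist of several categories, and the saving extends to this case.

**Corollary 4.2.** *Fix $\pi$, an integer $s\ge1$ and $\varepsilon\le\varepsilon_0$. Mixtures of at most $s$ nondegenerate Gaussians on $\mathbb R^d$, $d\ge2$, can be learned to accuracy $\varepsilon$ with $M=O(d)$, $K=0$ and $N=O(d^2\,\mathrm{polylog}\,d)$. For every $N$, $M+K=\Omega(d)$ is necessary, and for $N=0$, $M+K=\Omega(d^2)$ is necessary. The constants depend on $\pi,s,\varepsilon$.*

The proof is in Appendix F.

## 5. Conclusion

We studied how many labels are needed to learn the normal-data distribution under arbitrary contamination. For every learnable class, given enough contaminated data, the masking index answers this question up to a logarithmic factor and constant rescalings. An adversarially learned envelope attains the bound with finitely many contaminated samples. For Gaussians at fixed $\pi$ and fixed small accuracy, the label cost falls from quadratic to linear in the dimension. Efficient algorithms, and the exact dependence on $N$ for general classes, remain open.

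## A. Proof of Theorem 3.2

**The total weight does not increase.** Fix a round. Let $g(x,v)$ be the weighted average of the $D_i(x)$ when $\nu(x)=v$. It is continuous in $v$, strictly decreasing while positive, and zero for $v\ge\pi\max_ip_i(x)$. Hence $\nu^\lambda(x)$ is continuous and nonincreasing in $\lambda$, with $\nu^0=\pi\max_ip_i$ and $\nu^1=0$. By dominated convergence, $\int\nu^\lambda$ is continuous in $\lambda$. So the $\lambda$ of step 2 exists, and either $\lambda=0$ or $\int\nu_t=1$.

We have $g(x,\nu_t(x))\le\lambda$ everywhere, with equality where $\nu_t(x)>0$. In both cases, therefore, $\int g(x,\nu_t(x))\nu_t(x)=\lambda$. Put $Z_{i,t}=D_i(x_t)-\nu_t(D_i)\in[-1,1]$. We have shown that $\sum_iw_iZ_{i,t}\le0$ whatever $x_t$ is. The total weight thus stays at most one, and for every $i$,
$$\sum_{t\le N}\log(1+Z_{i,t}/12)\le\log k. \tag{1}$$

**A correct candidate gains weight.** Fix $i$ with $h(p_i,p^+)\le\rho$ and condition on the past. Write $p,D,\nu,Z$ for $p_i,D_i,\nu_t,Z_{i,t}$, and let $\Delta=\Delta_i(\nu)=\pi p(D^2)$. Where $D>0$ we have $\nu=\pi p(1-D)^2$, so $\pi p-\nu\ge\pi pD$ there. Hence
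$$\pi p(D)-\nu(D)\ge\Delta,\qquad \nu(D)^2\le\nu(D^2)\le\Delta .$$

Since $\|\sqrt{p^+}-\sqrt p\|_2\le\sqrt2\rho$ and $0\le D\le1$, we have $\sqrt{p^+(D^2)}\le\sqrt{p(D^2)}+\sqrt2\rho$. This gives $\pi p^+(D^2)\le2\Delta+4\pi\rho^2$. By Cauchy–Schwarz, it also gives
$$\pi|p^+(D)-p(D)|\le\sqrt2\pi\rho\Big(\sqrt{p^+(D^2)}+\sqrt{p(D^2)}\Big)\le2\rho\sqrt{2\pi\Delta}+2\pi\rho^2\le\frac\Delta2+6\pi\rho^2 .$$

Let $b=(1-\pi)p^-(D)\ge0$. Using $Z^2\le D(x_t)^2+\nu(D)^2$ and $D^2\le D$, we obtain
$$\mathbb EZ\ge\Delta/2-6\pi\rho^2+b,\qquad \mathbb EZ^2\le3\Delta+4\pi\rho^2+b .$$
The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ now yields
$$\mathbb E\log(1+Z/12)\ge\tfrac1{12}\big(\Delta/4-7\pi\rho^2\big).$$

Taking expectations in (1) gives $\frac1N\sum_t\mathbb E\Delta_i(\nu_t)\le28\pi\rho^2+48\log k/N$. The function $v\mapsto(\sqrt a-\sqrt v)_+^2$ is convex, so the same bound holds for $\bar\nu$. Finally, $\bar\nu$ is an average of functions of mass at most one. ∎

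## B. Proof of Theorem 3.3

A set is *$r$-separated* if its pairwise distances are at least $r$. In the next two lemmas, $\mathcal S$ is a finite subset of a class $\mathcal P'$ with $\int\max_{p\in\mathcal S}p\le1+\omega'$, and $L=\mathsf L(\mathcal P',\omega',\varepsilon')<\infty$.

**Lemma B.1.** *If $\mathcal S$ is $r$-separated with $r\ge\varepsilon'$, then a ball of radius $R\ge r$ around a member contains at most $e^{LR^2}$ members.*

*Proof.* If $R\le2r$, the distances within the ball lie in $[r,4r]$, and Definition 3.1 applies. If $R>2r$, take a maximal $R/2$-separated subset of the members in the ball. Its distances lie in $[R/2,2R]$, so it has at most $e^{LR^2/4}$ elements. The balls of radius $R/2$ around these elements cover the original members. By induction each contains at most $e^{LR^2/4}$ of them. ∎

**Lemma B.2.** *If $p^+$ is within $\varepsilon'$ of a member of $\mathcal S$, then $M\ge CL$ labeled samples suffice to select a member within $10\varepsilon'$ of $p^+$ with probability at least $0.99$.*

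*Proof.* We use the robust tests of Le Cam and Birgé (see Birgé, 2006). For any $p,p'$ there is a test on $M$ samples with the following property: if the sampling law is within $h(p,p')/4$ of one of the two, the other wins with probability at most $e^{-cMh^2(p,p')}$.

Take a maximal $\varepsilon'$-separated subset of $\mathcal S$ and test each of its pairs. The *radius* of a member is its largest distance to a member that beats it, or zero if there is none. Output a member $\hat p$ of least radius.

Some member $p^*$ of the subset satisfies $h(p^*,p^+)\le2\varepsilon'$. Call a member *far* if it is at distance at least $8\varepsilon'$ from $p^*$. If none is far, any output is correct. Otherwise let $r_1$ be the least distance from $p^*$ to a far member. Applying Definition 3.1 to this pair gives $Lr_1^2\ge\log2$. Group the far members by distance in $[2^jr_1,2^{j+1}r_1)$. By Lemma B.1, one of them beats $p^*$ with probability at most
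$$\sum_{j\ge0}\exp\big(4^jr_1^2(4L-cM)\big)\le0.01$$
for large $C$. Outside this event, both $p^*$ and $\hat p$ have radius below $8\varepsilon'$. If they differ, one beats the other, so $h(\hat p,p^*)<8\varepsilon'$. ∎

*Proof of Theorem 3.3.* **Candidates.** Let $n=n(\rho)$ and take $N_0=\lceil Cn/\pi\rceil$ contaminated samples. With probability at least $0.99$, at least $2n$ of them are normal. Run the clean learner on every subset of size $n$, in index order and with independent internal randomness. The first $n$ normal samples and the next $n$ give two independent clean runs. So with probability at least $0.98$, some output is within $\rho$ of $p^+$. The number $k$ of outputs satisfies
$$\log k\le n\log(eN_0/n)\le Cn\log(2/\pi).$$
If a cover is given, use its centers instead.

**Envelope.** Run Section 3.2 on $\lceil\log(2k)/(\pi\rho^2)\rceil$ fresh contaminated samples. Keep the candidates in $\mathcal P^\rho$ whose deficit is at most $\pi(100\rho)^2$. A given candidate within $\rho$ of $p^+$ has expected deficit at most $76\pi\rho^2$ by Theorem 3.2. By Markov's inequality it is kept with probability at least $0.99$.

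For each kept candidate put $f_i=\min\{p_i,\bar\nu/\pi\}$ and $\tilde p_i=f_i/\int f_i$. Then $\|\sqrt{p_i}-\sqrt{f_i}\|_2\le100\rho$. Hence $\int f_i\ge1-200\rho$ and $\|\sqrt{p_i}-\sqrt{\tilde p_i}\|_2\le200\rho$, so $h(p_i,\tilde p_i)\le142\rho$. Thus every $\tilde p_i$ lies in $\mathcal P^{150\rho}$, and one of them is within $150\rho\le\varepsilon/10$ of $p^+$. Moreover,
$$\int\max_i\tilde p_i\le\frac1{\pi(1-200\rho)}\le\frac{1+400\rho}\pi\le\frac{2-\pi}{\pi}=1+2\omega .$$

**Selection.** The set $\{\tilde p_i\}$ is independent of $\mathcal X^+$. Apply Lemma B.2 to it with $\varepsilon'=\varepsilon/10$ and $\omega'=2\omega$. The total failure probability is at most $0.04$. ∎

## C. Proof of Theorem 3.4

We use Fano's inequality in the following form. If $k\ge2$ laws can each be identified with probability at least $0.85$, then their largest KL divergence to any fixed reference law is at least $\frac15\log k$. We also use ${\rm KL}(p\|p')\le C(1+\log\|p/p'\|_\infty)h^2(p,p')$ (Birgé & Massart, 1998, Lemma 5).

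Take a family admissible for $\mathsf L(\mathcal P,\omega/2,3\varepsilon)$, with $k\ge2$ and hence $r\le1$. Let $\nu=\max_ip_i/\int\max_ip_i$. Then $\pi p_i\le\frac{1+\pi}2\nu$, so
$$p_i^-=\frac{\nu-\pi p_i}{1-\pi}\ge\frac\nu2$$
is a density. In instance $i$, set $p^+=p_i$ and $p_c^-=p_u^-=p_i^-$. All instances have $p_{\rm data}=\nu$. Since $r>2\varepsilon$, an accurate learner identifies $i$.

For the normal samples, take the reference $\bar p=(1-r^2)p_1+r^2\nu$. Then $h(p_i,\bar p)\le5r$ and $p_i/\bar p\le1/(\pi r^2)$. Therefore ${\rm KL}(p_i\|\bar p)\le Cr^2\log(e/\pi\varepsilon)$.

For the anomalous samples, take the reference $p_1^-$. Since $(\sqrt{p_i}+\sqrt{p_1})^2\le4\nu/\pi$,
$${\rm KL}(p_i^-\|p_1^-)\le\chi^2(p_i^-\|p_1^-)\le\frac{2\pi^2}{(1-\pi)^2}\int\frac{(p_i-p_1)^2}\nu\le\frac{256\pi r^2}{(1-\pi)^2}.$$

The contaminated samples contribute zero. We add these divergences over the samples, apply Fano's inequality and divide by $r^2$. Taking the supremum over families proves the first statement.

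If $\alpha\le1/2$, choose instead $p_c^-=\nu$ and $p_u^-=(p_i^--\alpha\nu)/(1-\alpha)$. The law of $\mathcal X^-$ then does not depend on $i$, and the term in $K$ disappears.

For the second statement, let $p^+\in\mathcal P^\rho$. Replace it by a member of $\mathcal P$ within $2\rho$, keeping the anomalies fixed. Squared Hellinger distance is jointly convex and is subadditive over products. The two laws of the data are therefore at squared distance at most $4\rho^2(\pi N+M)$. For small $c$, their total variation distance is at most $0.05$. So the learner has error at most $\varepsilon+2\rho\le3\varepsilon$ on $\mathcal P^\rho$ with probability at least $0.85$. The argument above now applies to families in $\mathcal P^\rho$ with $r\ge7\varepsilon$. ∎

## D. Proof of Corollary 3.5

We first record a perturbation fact.

**(P)** Replace each member of a family in $\mathcal P^{\rho'}$ by a member of $\mathcal P$ within $2\rho'$. Then each distance changes by at most $4\rho'$, and the mass of the maximum of any $j$ members increases by at most $3j\rho'$.

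The second assertion follows from $\max_i p_i'\le\max_i p_i+\sum_i(p_i'-p_i)_+$ and ${\rm TV}\le\sqrt2h$.

(a) The lower bound is Theorem 3.4. For the upper bound, assume $L<\infty$ and put $\rho'=150\rho$. For small $c$ we have $4\rho'\le\varepsilon/20$ and $6e^{25L}\rho'\le\omega$. We claim that
$$\mathsf L(\mathcal P^{\rho'},2\omega,\varepsilon/10)\le25L .$$

If not, some admissible family has $\log k>25Lr^2$. In particular $k\ge2$ and $r\le1$. Pass to a subfamily of size $\lfloor e^{25Lr^2}\rfloor+1\le2e^{25L}$ and apply (P). The resulting family lies in $\mathcal P$, has distances in $[r/2,5r]$, and has a maximum of mass at most $1+3\omega$. By Lemma B.1 its size is at most $e^{25Lr^2}$, a contradiction.

Theorem 3.3 now gives the upper bound. Rounding $M$ up is harmless, because either $L=0$ or $L\ge\log2$.

(b) The class $\mathcal G^\rho$ is covered by $k$ balls of radius $2\rho$. Apply Theorem 3.3 to it with $2\rho$ in place of $\rho$, and apply Theorem 3.4 to the same class. ∎

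## E. Proof of Theorem 4.1

Let $p_0=\mathcal N(0,I)$. To $p=\mathcal N(m,\Sigma)$ we associate
$$\theta=(A,b),\qquad A=\tfrac12(I-\Sigma^{-1}),\qquad b=\Sigma^{-1}m,\qquad \|\theta\|^2=\|A\|_F^2+\|b\|^2 .$$
Then
$$\log(p/p_0)(x)=Y_\theta(x)-{\rm KL}(p_0\|p),\qquad Y_\theta(x)=x^\top Ax-\operatorname{tr}A+b^\top x. \tag{2}$$
The *affinity* of $p$ and $p'$ is $\int\sqrt{pp'}=1-h^2(p,p')$.

**Lemma E.1.** *Among the Gaussians whose affinity with $p_0$ is at least $a>0$, we have $h^2(p,p')\asymp{\rm KL}(p\|p')\asymp\|\theta-\theta'\|^2$, with constants depending only on $a$.*

*Proof.* Let $\lambda_l$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, and let $z=m-m'$. Then
$$-\log\int\sqrt{pp'}=\tfrac14z^\top(\Sigma+\Sigma')^{-1}z+\tfrac12\sum_l\log\frac{1+\lambda_l}{2\sqrt{\lambda_l}},$$
$${\rm KL}(p\|p')=\tfrac12z^\top\Sigma'^{-1}z+\tfrac12\sum_l(\lambda_l-1-\log\lambda_l).$$
With $p'=p_0$, the first formula confines the eigenvalues of $\Sigma$ to a compact subset of $(0,\infty)$. It also bounds $\|m\|$ and $\|\Sigma-I\|_F$.

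For any pair, the summands in both formulas are then comparable to $(\lambda_l-1)^2$. Both expressions are thus comparable to $\|z\|^2+\|\Sigma-\Sigma'\|_F^2$. This quantity is bounded, so the first expression is also comparable to $h^2$. Finally, $(m,\Sigma)\mapsto\theta$ is bi-Lipschitz on this set. ∎

The next lemma is the key inequality. It must be one-sided, because domination controls a likelihood ratio only from above. The rank condition cannot be dropped: for $A_i=-v_iv_i^\top$ with unit vectors $v_i$ and $b_i=0$, the maximum never exceeds one.

**Lemma E.2.** *Let $k\ge3$, $\delta>0$, and let $q\ge16\log(2k^2)$ be an integer. Let $\theta_i=(A_i,b_i)$, $i\le k$, with $A_i$ symmetric. Suppose that each $A_i-A_j$, $i\ne j$, is at Frobenius distance at least $\delta$ from all matrices of rank at most $q$. Then, for $g\sim p_0$,*
$$\mathbb E\max_iY_{\theta_i}(g)\ge\tfrac18\,\delta\sqrt{\log(k/2)} .$$

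*Proof.* **A small-ball bound.** Let $s_1\ge s_2\ge\dots$ be the singular values of $A=A_i-A_j$. By the Eckart–Young theorem, $\sum_{l>q}s_l^2\ge\delta^2$. Put $a_l=\min\{s_l,s_q\}^2$. Then $\sum_l a_l\ge\max\{\delta^2,qs_q^2\}$, and so $\|a\|_2^2\le(\sum_l a_l)^2/q$.

Lemma 1 of Laurent & Massart (2000) states that $\Pr[\sum_l a_lg_l^2\le\sum_l a_l-2\|a\|_2\sqrt y]\le e^{-y}$. Take $y=q/16$. By Anderson (1955), shifting a centered Gaussian vector cannot increase the probability of a centered ball. Hence, for every $z$,
$$\Pr\big[\|Ag+z\|^2\le\delta^2/2\big]\le e^{-q/16}. \tag{3}$$

**A stopped soft maximum.** Let $B_t$ be standard Brownian motion in $\mathbb R^d$, and put
$$X_i(t)=B_t^\top A_iB_t-t\operatorname{tr}A_i+b_i^\top B_t .$$
These are square-integrable martingales with $X_i(1)=Y_{\theta_i}(B_1)$ and $dX_i=v_i\cdot dB_t$, where $v_i=2A_iB_t+b_i$. For $\beta>0$, let $\Phi=\beta^{-1}\log\sum_ie^{\beta X_i}$ and $u_i=e^{\beta(X_i-\Phi)}$. The $u_i$ sum to one. By Itô's formula,
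$$d\Phi=\sum_iu_iv_i\cdot dB_t+\frac\beta2V_t\,dt,\qquad V_t=\frac12\sum_{i,j}u_iu_j\|v_i-v_j\|^2 .$$

Let $\sigma$ be the first time that $\max_iu_i\ge1/2$, truncated at $1$, and let $\xi=\Pr[\sigma<1]$. The process $\max_iX_i=\Phi+\beta^{-1}\log\max_iu_i$ is a submartingale. Also $\Phi(0)=\beta^{-1}\log k$, and $\max_iu_i\ge1/k$ at all times. Optional stopping gives
$$\mathbb E\max_iX_i(1)\ge\mathbb E\max_iX_i(\sigma)\ge\frac{\xi\log(k/2)}\beta+\frac\beta2\,\mathbb E\int_0^\sigma V_t\,dt .$$

If $\xi\ge1/2$, the first term is at least $\log(k/2)/(2\beta)$.

Suppose that $\xi<1/2$, and fix $t\in(0,1)$. By (3) and a union bound, with probability at least $3/4$ all pairs $i\ne j$ satisfy $\|v_i-v_j\|^2\ge2t\delta^2$. With probability at least $1/4$, this holds together with $t<\sigma$. On that event $V_t\ge t\delta^2(1-\sum_iu_i^2)\ge t\delta^2/2$. Integrating over $t$, the second term is at least $\beta\delta^2/32$.

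The choice $\beta=4\sqrt{\log(k/2)}/\delta$ gives the claimed bound in both cases. ∎

**Lemma E.3.** *For each $W\ge1$ there is $C=C(W)$ with the following property. Let $\mathcal T$ be a finite set of nondegenerate Gaussians with pairwise distances in $[r,R]$, where $0<r\le R\le1$. Suppose that the maximum of any at most $e^{C/r^2}$ members has mass at most $W$. Then*
$$\log|\mathcal T|\le Cd\,r^{-2}\log(2R/r).$$

*Proof.* Constants depend only on $W$.

**Localization.** Let $k_1=\lceil2W\rceil$. We have $\max_ip_i\ge\sum_ip_i-\sum_{i<j}\sqrt{p_ip_j}$. Integrating shows that among any $k_1$ members, two have affinity at least $1/k_1$. A maximal subset with pairwise affinities below $1/k_1$ therefore has fewer than $k_1$ elements. Use these elements as centers, and assign each member to a center with which it has affinity at least $1/k_1$.

It suffices to bound the size of one group. After an affine change of variables its center is $p_0$. By Lemma E.1, its members satisfy
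$$\|\theta_i\|\le CR,\qquad {\rm KL}(p_0\|p_i)\le C,\qquad \|\theta_i-\theta_j\|\ge8\delta\quad(i\ne j),$$
where $\delta=cr$.

**Low-rank structure.** By (2) and Jensen's inequality, every subfamily of the allowed size satisfies
$$\mathbb E\max_iY_{\theta_i}(g)\le\log W+\max_i{\rm KL}(p_0\|p_i)\le C_1 .$$
Let $k_0\ge3$ be the least integer with $\frac18\delta\sqrt{\log(k_0/2)}>C_1$, and let $q=\lceil16\log(2k_0^2)\rceil$. Both $\log k_0$ and $q$ are $O(1/r^2)$. In particular, $k_0$ is an allowed size if the constant in the lemma is large enough.

Choose a maximal subfamily whose differences $A_i-A_j$ are all at distance at least $\delta$ from the matrices of rank at most $q$. By Lemma E.2 it has fewer than $k_0$ members. Every $A_i$ in the group is therefore within $\delta$ of some $A_j+S$, where $j$ belongs to this subfamily, $\operatorname{rank}S\le q$ and $\|S\|_F\le CR$.

**Counting.** The $d\times d$ matrices of rank at most $q$ and unit Frobenius norm have a $\gamma$-net of size $(9/\gamma)^{(2d+1)q}$ for $\gamma\le1$ (Candès & Plan, 2011, Lemma 3.1). After also discretizing the norm, the matrices $S$ have a $\delta$-net of size $(2R/r)^{Cdq}$. The vectors $b_i$ have a $\delta$-net of size $(2R/r)^{Cd}$.

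So every $\theta_i$ is within $3\delta$ of one of $k_0(2R/r)^{Cdq}$ points. No two members share such a point, since they are $8\delta$ apart. Taking logarithms proves the lemma. ∎

From now on, constants may depend on $\pi$.

*Proof of part 1.* The empirical mean and covariance are affinely equivariant. For $n$ samples from $p_0$, their expected squared errors in the Euclidean and Frobenius norms are $O(d^2/n)$. Markov's inequality and Lemma E.1 give $n(\rho)\le Cd^2/\rho^2$. In particular, $Cd^2/\varepsilon^2$ labels suffice on their own.

Now take $\rho=e^{-C'/\varepsilon^2}$, and consider a family admissible for $\mathsf L(\mathcal P^{150\rho},2\omega,\varepsilon/10)$. For large $C'$, (P) turns it into a family of Gaussians with distances in $[r/2,\min\{1,5r\}]$ that satisfies the hypothesis of Lemma E.3 with $W=1+3\omega$. Hence $\log k\le Cd/r^2$, and the index is at most $Cd/\varepsilon^4$. Theorem 3.3 applies with $N\le Cd^2/\rho^4\le d^2e^{C/\varepsilon^2}$. ∎

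*Proof of parts 2 and 3.* **The normal distributions.** For $1\le q\le d/2$ there are $k\ge2^{qd/2}$ orthogonal projections $\Pi_i$ of rank $q$ whose pairwise Frobenius distances are at least $c\sqrt q$, with $c$ absolute (Pajor, 1998). Let
$$p_i=\mathcal N\big(0,(I+s\Pi_i)^{-1}\big),\qquad s=\kappa\varepsilon/\sqrt q .$$
By Lemma E.1, these are $3\varepsilon$-separated if $\kappa$ is a large constant and $\varepsilon_0$ is small.

The likelihood ratio is $\ell_i=p_i/p_0=(1+s)^{q/2}e^{-s\|\Pi_ix\|^2/2}$. Write $\mathbb E_0$ for expectation under $p_0$. For $v\ge0$,
$$\ell_i\le e^{\kappa\varepsilon\sqrt q/2},\qquad \mathbb E_0\ell_i^v=(1+s)^{vq/2}(1+vs)^{-q/2}\le e^{v^2\kappa^2\varepsilon^2/4}. \tag{4}$$
In particular, $\chi^2(p_i\|p_0)=\operatorname{Var}_0\ell_i\le C\varepsilon^2$.

Put $\tau=1+\omega/4$, $\bar\ell_i=\min\{\ell_i,\tau\}$ and $y_i=\ell_i-\bar\ell_i$. Taking $v=2\log\tau/(\kappa\varepsilon)^2\ge2$ in (4) gives
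$$\mathbb E_0y_i^2\le\tau^{2-v}\,\mathbb E_0\ell_i^v\le Ce^{-c/\varepsilon^2}. \tag{5}$$

**The anomalies.** Let $\bar y=\mathbb E_0y_i$, and define the density
$$p_i^-=\frac{(1-\pi\bar\ell_i)\,p_0}{1-\pi+\pi\bar y}.$$
Since $1-\pi\tau=\frac34(1-\pi)$, (5) gives $p_i^-\ge p_0/2$ for small $\varepsilon_0$. Truncation does not increase variance, so $\chi^2(p_i^-\|p_0)\le C\varepsilon^2$.

With $\zeta=\pi\bar y/(1-\pi+\pi\bar y)\le\bar y/\omega$, the contaminated density satisfies
$$p_{{\rm data},i}/p_0=1+\pi y_i-\zeta(1-\pi\bar\ell_i).$$
Hence $\chi^2(p_{{\rm data},i}\|p_0)\le C\,\mathbb E_0y_i^2$.

**Fano's inequality.** Take $p_c^-=p_u^-=p_i^-$, and use the reference $p_0$ for every sample. As in Appendix C, accuracy $\varepsilon$ requires
$$(M+K)\,\varepsilon^2+N\max_i\mathbb E_0y_i^2\ge c\,qd. \tag{6}$$

For part 2, let $q=\min\{\lfloor d/2\rfloor,\lfloor(2\log\tau/\kappa\varepsilon)^2\rfloor\}$, which is at least one for small $\varepsilon_0$. Then $y_i=0$ by (4), and (6) gives the claim for every $N$.

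For part 3, let $q=\lfloor d/2\rfloor$. If $N\le d^2e^{c'/\varepsilon^2}$ with $c'$ and $\varepsilon_0$ small, then by (5) the term in $N$ is at most half of the right side of (6). This gives the claim.

If $\alpha\le1/2$, take $p_c^-=p_0$ and $p_u^-=(p_i^--\alpha p_0)/(1-\alpha)$ instead, which removes $K$ from (6). ∎

## F. Proof of Corollary 4.2

The lower bounds follow from Theorem 4.1, since the class contains all nondegenerate Gaussians.

For the upper bound, let $\mathcal P$ be the class of mixtures, and put $\varepsilon'=\varepsilon/10$, $w=\varepsilon'^2/(20s)$ and $W=(1+3\omega)/w$. Let $k_*=e^{C(W)/w^2}$, with $C(W)$ from Lemma E.3. Take $\rho$ small in terms of $\pi,s,\varepsilon$ only, and consider a family admissible for $\mathsf L(\mathcal P^{150\rho},2\omega,\varepsilon')$. By (P) it yields an equally large $\varepsilon'/2$-separated family of mixtures, in which the maximum of any at most $k_*$ members has mass at most $1+3\omega$.

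Call a component *heavy* if its weight is at least $w$. A heavy component of a mixture $p$ is at most $p/w$ pointwise. So the maximum of any at most $k_*$ heavy components has mass at most $W$. By Lemma E.3, a maximal $w$-separated set of heavy components has size $e^{O(d)}$.

In each mixture, round the weights down to multiples of $w$, which removes the components that are not heavy. Replace each remaining component by its nearest element of the separated set. This changes the mixture by at most $sw+3w\le4sw$ in $L^1$. Two mixtures with the same rounded form would satisfy $h^2\le{\rm TV}\le4sw<\varepsilon'^2/4$, contradicting their separation. There are $e^{O(d)}$ rounded forms, so the index is $O(d)$.

Finally, Ashtiani et al. (2020) show that $\tilde O(sd^2/\gamma^2)$ clean samples suffice to learn such mixtures to total variation error $\gamma$. Since $h^2\le{\rm TV}$, we get $n(\rho)=O(d^2\,\mathrm{polylog}\,d)$. Theorem 3.3 completes the proof. ∎
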